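# Observation Is Nearly as Good as Experiment for Nondegenerate Diffusions on a Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a diffusion on a torus of any fixed dimension. The diffusion matrix is known, smooth and nondegenerate. The drift is unknown, and is only bounded and measurable. An experimenter applies a bounded additive control for a time $T$, chosen adaptively, and may also read the drift through a noisy sensor. Let $\eta,p>0$ and let $T$ be large. We prove that every statistic of the experiment, with values in the unit ball of a Hilbert space, can be replaced by a statistic of one *uncontrolled*, continuously observed path of length $T^{1+\eta}$. The mean square error increases by at most $T^{-p}$, simultaneously for all drifts and all targets in that ball. Thus such experiments cannot improve the exponent of any minimax rate for squared error, on any class of drifts with a common bound. Likelihood ratio estimation of ergodic sensitivities, and the learning of optimal feedbacks under a quadratic control cost, can therefore be done from a passive record at almost the same rate. Nondegeneracy cannot be dropped: with one noise-free coordinate, observation can need a power of $T$ which grows with the dimension. The theorem asserts existence, and its constants depend on the dimension.

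**Key words:** sensitivity analysis, likelihood ratio method, ergodic control, comparison of experiments, adaptive design, off-line learning, diffusions with unknown drift.

## 1. Introduction

Recursive methods for improving the long run performance of a stochastic system presuppose that one can experiment with it, or with a model of it. Often there is no model, and there is only a record of the system in normal operation. This paper asks how much is lost in that case.

Let $x(\cdot)$ be the diffusion

$$dx=[b(x)+u]\,dt+\sigma(x)\,dw,\qquad x\in R^d/Z^d, \tag{1.1}$$

where $a=\sigma\sigma'$ is nondegenerate and $u$ is a bounded control. Suppose that $u=h(x,\alpha)$, with $h(\cdot,\alpha_0)=0$. Kushner and Yang [1] estimate the $\alpha$-derivative of an ergodic cost by correlating the cost with increments of

$$Z=\int h_\alpha'(x,\alpha_0)\,a^{-1}(x)\,[dx-b(x)\,dt]. \tag{1.2}$$

The method suits nonsmooth systems of high dimension, but it needs $b$. If $b$ is unknown, one can perturb $\alpha$, or inject a probing signal. One might also have a sensor

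$$dz=b(x)\,dt+\sigma(x)\,d\tilde w, \tag{1.3}$$

with $\tilde w$ independent of $w$, and put $dz$ for $b\,dt$ in (1.2).

We show that a slightly longer passive record can replace all such devices. Let $\psi$ be any statistic of an adaptive experiment with (1.1) and (1.3) of length $T$, with $|\psi|\le1$. For large $T$ there is a statistic $G$ of one path of length $T^{1+\eta}$, with $u=0$ and no sensor, such that

$$E^b|G-\theta|^2\le E^{b,u}|\psi-\theta|^2+T^{-p} \tag{1.4}$$

for all measurable $b$ with a given bound and all $|\theta|\le1$ (Theorem 5.1). The target $\theta$ can be a sensitivity, an optimal parameter, an optimal feedback in $L^2$, or the indicator of a hypothesis. Since (1.4) holds at each $b$, the statistic $G$ inherits any adaptation of $\psi$ to smoothness or other structure.

The relative entropy between two *fixed* drifts depends on the control only through the occupation measure. This does not explain (1.4), because the estimation of a functional is governed by *mixtures* of drifts. In high dimension a path never returns to most of the fine features of $b$ which it meets. A control then helps to separate the effect of such a feature from that of the noise. Section 7 gives a degenerate system where this advantage is a large power of $T$, although the occupation densities are comparable.

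The analyses of likelihood ratio estimators in [1]–[3] use a known model. Reference [4] estimates response from unperturbed data by first estimating the invariant density. The nonparametric theory of [5]–[7] treats uncontrolled diffusions under smoothness conditions. Efficient off-policy evaluation in [8] requires overlap of the policies and convergence rates for auxiliary estimators. In other settings passive data can be much worse than active data, even with good coverage of the state space; see [9] for regression and [10] for decision processes. We know of no earlier comparison for diffusions which covers all model classes and all targets.

Several ideas are borrowed. Comparison by Bayes squared error is a form of the "less noisy" order of information theory [11], and replacing observations one at a time is the usual proof that this order tensorizes [12]. The coin tossing in Section 5 is a variant of Nummelin splitting [13]. Lemma 3.1 adapts the argument of Jeulin and Yor [14], and Lemma 3.2 uses an orthogonal decomposition of Efron–Stein type [15]. A qualitative antecedent of Section 3 is [16], where one trajectory of a random walk determines the law of its environment.

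Section 2 gives the assumptions. Section 3 contains the main estimate: a mixture of the laws of a few short uncontrolled paths determines the moments of the mixing measure, with a small loss. In Section 4 this is used to replace a short stretch of controlled data by passive data. In Section 5 a general experiment is cut into such stretches. Applications are in Section 6, and the degenerate example is in Section 7.

## 2. Assumptions and Properties of (1.1)

Functions on the torus are regarded as periodic functions on $R^d$. Fix $K\ge1$.

**A2.1.** *$\sigma(\cdot)$ is a known, periodic, $C^\infty$, invertible $d\times d$ matrix. The drift belongs to the set $\mathcal B$ of periodic Borel functions with $|b|\le K$.*

**A2.2.** *An experiment of length $T$ records $(\zeta,x(\cdot),z(\cdot))$ on $[0,T]$. The randomization $\zeta$, the state $x(0)$ and the noises are independent, their laws do not depend on $b$, and $z(0)=0$. The density of $x(0)$ lies in $[1/K,K]$. The control is a predictable functional of the record, and $|u|\le K$.*

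The law $P^{b,u}$ of the record is defined by a Girsanov transformation. We write $P_x^b$ for the law of (1.1) with $u=0$ and $x(0)=x$.

Let $\varphi_s$ be the $N(0,sI)$ density, and $p_s^b$ the uncontrolled transition density on $R^d$. Aronson's bounds [17] give a constant $C_0$ such that

$$C_0^{-1}\varphi_{s/C_0}(y-x)\le p_s^b(x,y)\le C_0\varphi_{C_0s}(y-x),\qquad s\le1,\ b\in\mathcal B. \tag{2.1}$$

Hence the invariant density $\mu^b$ on the torus lies between positive constants. The law at time $s$ is within $Ce^{-cs}$ of it in variation, uniformly in $b$ and in the initial state.

**Remark on (A2.2).** A start from $\mu^b$ is also covered, up to an exponentially small error, by prefixing an uncontrolled run of length $T$.

Write $p_s=p_s^0$, with semigroup $P_s$, and let $\mathcal J_s$ be the Jacobian of the driftless flow. For each $q<\infty$ and $s\le1$,

$$E_x^0|\mathcal J_s|^q\le C_q,\qquad E_x^0|\nabla_x\log p_s(x,x(s))|^q\le C_qs^{-q/2}. \tag{2.2}$$

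The second bound follows from Bismut's formula [18], by which the gradient is the conditional mean of $s^{-1}\int_0^s(\sigma^{-1}\mathcal J_v)'dw(v)$ given $x(s)$. For bounded vector functions $\omega$, define

$$\mathbf P_s\omega(x)=E_x^0[\mathcal J_s'\,\omega(x(s))].$$

This is a semigroup. It satisfies $\mathbf P_s\nabla f=\nabla P_sf$, and $|\mathbf P_s\omega|^2\le CP_s|\omega|^2$ for $s\le1$.

**Scaling.** Let $\Delta$ be small and let $y\in R^d$. In Sections 3 and 4 we replace $x(s)$ by $\Delta^{-1/2}(x(\Delta s)-y)$, scale $z$ likewise, and keep the same letters for the scaled coefficients. Then (2.1) and (2.2) hold, with the same constants, for times up to $1/\Delta$. The scaled quantities

$$\omega=a^{-1}b,\qquad \upsilon=a^{-1}u$$

are bounded by $\varepsilon=K_1\sqrt\Delta$, for a constant $K_1$.

An integer $J\ge3$ and all scaled time horizons are held fixed as $\Delta\to0$. Constants $c,C$ may depend on these, on $d,K,\sigma$, and on fixed exponents. They never depend on $\Delta$, $y$, the drifts, the control or the mixing measures. The $L^2$ norm under the driftless law is $\|\cdot\|$.

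Let $V$ be a continuous martingale with $d\langle V\rangle\le C\varepsilon^2ds$, and let $\mathcal E(V)$ be its stochastic exponential. The coefficient of $\kappa^n$ in $\mathcal E(\kappa V)$ is the $n$-fold iterated Itô integral of $V$. We call it the term of order $n$. By Burkholder's inequality it is $O(\varepsilon^n)$ in every $L^q$, and the remainder after order $J$ is $O(\varepsilon^{J+1})$.

## 3. Moments of the Drift Along Uncontrolled Paths

We first bound iterated integrals from above. Let $X=(x,z)$ solve $dx=\sigma(x)dw$, $dz=\sigma(x)d\tilde w$ in a filtration $\mathcal F_s$, with $\mathcal F_0$ arbitrary. Let $\Gamma_1,\dots,\Gamma_n$ be predictable matrices of norm at most $3$. For bounded Borel vector functions $f_l$, put

$$I(f_1\otimes\cdots\otimes f_n)=\int_{0<s_1<\dots<s_n<\tau}dV_1(s_1)\cdots dV_n(s_n),\qquad dV_l=f_l'(x)\Gamma_l\,dX.$$

Extend $I$ linearly to finite sums $\Phi$ of such products. Tensors carry the Euclidean norm.

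**Lemma 3.1.** *Assume* (A2.1), *and let $1<q<\infty$. There is a nonnegative function $W$ of the $s_l$ and $x(s_l)$ such that $\int EW^q\,ds\le C$ and*

$$\|I(\Phi)\|^2\le C\int_{0<s_1<\dots<s_n<\tau}E\big[|\Phi(x(s_1),\dots,x(s_n))|^2W\big]ds. \tag{3.1}$$

**Proof.** Fix $0<\gamma<1/q$, and define

$$\rho(s,t)=(t-s)^{-\gamma}\big[1+(t-s)|\nabla\log p_{t-s}(x(s),x(t))|^2\big].$$

Enlarge the filtration by $x(t)$. On $[0,t]$ the process $x$ then has drift $a\nabla\log p_{t-s}(x(s),x(t))$, the process $z$ remains a martingale, and the brackets are unchanged [19]. The drift is integrable by (2.2). Integrals of locally bounded predictable processes $H$ are the same in both filtrations. Use the Itô isometry on the martingale part. On the drift part, use Schwarz's inequality with the integrable weight $(t-s)^{\gamma-1}$. This gives

$$E\Big[\Big|\int_0^tH'dX\Big|^2\,\Big|\,x(t)\Big]\le C\int_0^tE\big[|H_s|^2\rho(s,t)\,\big|\,x(t)\big]ds. \tag{3.2}$$

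We claim that an $l$-fold integral $I_t(\Phi)$ up to time $t=s_{l+1}$ satisfies

$$E[I_t(\Phi)^2\mid x(t)]\le C\int E\Big[|\Phi(x(s_1),\dots,x(s_l))|^2\prod_{i\le l}\rho(s_i,s_{i+1})\,\Big|\,x(t)\Big]ds.$$

Apply (3.2) to the outermost integral. Apart from the factor $\Gamma_l$, the integrand is the vector of $(l-1)$-fold integrals of $\Phi(\cdot,y)$, evaluated at $y=x(s)$. By the Markov property, its squared norm can be replaced by its conditional mean given $x(s)$. The induction hypothesis applies to this mean. Indeed, the functions $\Phi(\cdot,y)$ lie in a finite dimensional space, on which the hypothesis is an almost sure inequality between quadratic forms. This proves the claim.

For the last of the $n$ integrals use the Itô isometry. Then (3.1) holds with $W=\prod_{i<n}\rho(s_i,s_{i+1})$. The moment bound follows from (2.2) and $\gamma q<1$. Q.E.D.

Suppose that $|\Phi|\le C$, and let $\beta>0$. Split (3.1) at $W=\varepsilon^{-2\beta}$ and take $q$ large. Then

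$$\|I(\Phi)\|\le C\varepsilon^{-\beta}\Big(\int E|\Phi(x(s_1),\dots,x(s_n))|^2ds\Big)^{1/2}+C\varepsilon^{J+1}. \tag{3.3}$$

The same bound holds for sums of products of iterated integrals along several independent paths. To see this, apply (3.1) to one path at a time, and multiply the weights.

**Definition.** Let $\nu$ be a finitely supported signed measure, of total variation at most one, on the Borel functions $\omega$ with $|\omega|\le\varepsilon$. Its moments are

$$M_j(y_1,\dots,y_j)=\sum_\omega\nu(\omega)\,\omega(y_1)\otimes\cdots\otimes\omega(y_j).$$

Fix $J$ starting points in the unit ball. From these points start independent driftless diffusions $x^1,\dots,x^J$, and also independent standard Wiener processes $B^1,\dots,B^J$. Put $\|M_0\|_\tau=|\sum\nu(\omega)|$ and

$$\|M_j\|_\tau^2=\sum_{k_1,\dots,k_j=1}^J\int_{[0,\tau]^j}E|M_j(B^{k_1}(s_1),\dots,B^{k_j}(s_j))|^2ds,$$

$$L^\omega(\tau)=\prod_{k=1}^J\mathcal E\Big(\int_0^\tau\omega'(x^k)dx^k\Big),\qquad \mathcal L(\tau)=\sum_\omega\nu(\omega)L^\omega(\tau).$$

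Let $\mathcal L_i$ be the term of order $i$ in $\mathcal L$, and let $\mathcal L_{\le j}=\sum_{i\le j}\mathcal L_i$. By (3.3) and (2.1),

$$\|\mathcal L_i(\tau)\|\le C\varepsilon^{-\beta}\|M_i\|_{C_0\tau}+C\varepsilon^{J+1}. \tag{3.4}$$

The next lemma is a converse. Terms of different orders are not orthogonal, and the difficulty is to rule out cancellation.

**Lemma 3.2.** *Assume* (A2.1). *For $1\le j\le J$, $\tau<\infty$ and $\beta>0$, there is $\tau'<\infty$ such that for small $\Delta$*

$$\|M_j\|_\tau\le C\varepsilon^{-\beta}\|\mathcal L_{\le j}(\tau')\|+C\varepsilon^{J+1}. \tag{3.5}$$

**Proof.** Fix $k_1,\dots,k_j$. We refer to the arguments of $M_j$ as slots.

*Step 1. Decomposition into scales.* Let $\delta_*$ be a power of $2$ comparable to $\varepsilon^{2J+2}$. Discard those $s$ for which two of $0,s_1,\dots,s_j$ are within $\delta_*$ of each other. They contribute $O(\delta_*)$ to $\|M_j\|_\tau^2$. In each slot insert

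$$I=(I-\mathbf P_{\delta_*})+\sum_{\delta=\delta_*,2\delta_*,\dots,1/2}\mathbf P_\delta(I-\mathbf P_\delta)+\mathbf P_1. \tag{3.6}$$

This produces $O(|\log\varepsilon|^j)$ terms. Fix one of them.

Call slot $i$ *low* if it carries the last term of (3.6), and then set $\delta_i=1$ and $D_i=I$. Otherwise call it *high*, let $\delta_i$ be its scale, and set $D_i=I-\mathbf P_{\delta_i}$. Define

$$\Psi=|(D_1\otimes\cdots\otimes D_j)M_j|^2.$$

By (2.1), the mean square of the chosen term is at most $C\,E\Psi(Y(s))$, where

$$Y_i(s)=B^{k_i}(s_i)+(C_0\delta_i)^{1/2}\xi_i.$$

The $\xi_i$ are independent standard normal vectors, except that $\xi_i=0$ in slots which carry the first term of (3.6). In every case, the conditional covariance of $Y_i$ given the other components is at least $c\delta_iI$.

*Step 2. Choice of intervals.* Let $A\ge4$ and $R\ge1$ be constants, to be chosen in that order. Call a vector $r=(r_i)$, indexed by the high slots, *separated* if

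$$A\delta_i\le r_i\le\tau+2JA,\qquad |r_i-r_l|\ge A\max(\delta_i,\delta_l)\quad(i\ne l).$$

Let $\mathcal R(s)$ be the set of separated $r$ with $s_i\le r_i\le s_i+2JA\delta_i$. Choosing the coordinates in order of increasing $\delta_i$ shows that $\mathcal R(s)$ has volume at least $\prod\delta_i$.

Give a high slot the interval $I_i=[Rr_i,Rr_i+2\delta_i]$ on the path with index $k_i'=k_i$. For a low slot put $r_i=\tau+2JA+A$, and give it the interval $I_i=[Rr_i,Rr_i+1]$ on the path with index $k_i'=i$. Let $\tau'=R(\tau+2JA+A)+1$. Thus each path has at most one low interval, and that interval comes last.

*Step 3. Isolating the term of order $j$.* For a low slot let $X_i(\omega)=\int_{I_i}\omega'dx$. For a high slot let $X_i(\omega)$ be this integral minus its conditional mean given the two endpoints of the path on $I_i$. Put

$$\Xi_r=\sum_\omega\nu(\omega)\prod_iX_i(\omega).$$

For an interval $I$ on one of the paths, let $Q_I$ be the identity minus the conditional expectation given everything outside the interior of $I$. For a low interval, omit its right endpoint from the conditioning as well. By the Markov property, these are commuting orthogonal projections when the intervals do not overlap.

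The likelihood $L^{\kappa\omega}(\tau')$ is a product over time intervals, and $Q_I$ acts only on the factor belonging to $I$. It removes the constant term of that factor. For $I=I_i$ it leaves $\kappa X_i(\omega)+O(\kappa^2)$. Consequently

$$Q_{I_1}\cdots Q_{I_j}\mathcal L_{\le j}=\Xi_r,$$

and any $j+1$ projections for nonoverlapping intervals annihilate $\mathcal L_{\le j}$.

If every product of $j+1$ members of a commuting family of orthogonal projections annihilates $f$, then simultaneous diagonalization gives $\sum_I\|Q_If\|^2\le j\|f\|^2$. Apply this to each high slot in turn. Let its interval run over those cells of a grid of mesh $2\delta_i$ which avoid the intervals still held fixed. Then integrate over the offsets of the grids. We get

$$\int_{r\text{ separated}}E\,\Xi_r^2\,dr\le C\Big(\prod_i\delta_i\Big)\|\mathcal L_{\le j}(\tau')\|^2. \tag{3.7}$$

*Step 4. Decoupling the pieces.* Let $y_i$ and $y_i^+$ be the initial and final positions on $I_i$. Suppose that $I_l$ immediately precedes $I_i$ on the same path. The gap $g$ between them lies between $R(r_i-r_l)/2$ and $R(r_i-r_l)$, and $g\ge A\delta_l/2$. With $c_0=1/(4C_0)$, (2.1) gives

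$$p_g(y_l^+,y_i)\ge c\,\varphi_{c_0R(r_i-r_l)}(y_i-y_l)\exp\Big(-\frac{2C_0|y_l^+-y_l|^2}{A\delta_l}\Big).$$

For the first interval on a path there is a similar bound without the exponential.

Let $\tilde E$ refer to the law under which $y_i=B^{k_i'}(c_0Rr_i)$ and, given these points, the $j$ pieces are independent driftless diffusions. With $\chi=\sum_{\rm high}|y_i^+-y_i|^2/\delta_i$, we have shown that

$$E\,\Xi_r^2\ge c\,\tilde E\big[\Xi_r^2e^{-2C_0\chi/A}\big].$$

Also $\tilde Ee^{\chi/(8C_0)}\le C$ and $\tilde E\,\Xi_r^4\le C\prod\delta_i^2$. Split at $\chi=16C_0(2J+3)|\log\varepsilon|$, and use Schwarz's inequality on the upper part. Choose $A$ so that $32C_0^2(2J+3)/A\le\beta$. Then

$$\tilde E\,\Xi_r^2\le C\varepsilon^{-\beta}E\,\Xi_r^2+C\varepsilon^{2J+3}\prod_i\delta_i. \tag{3.8}$$

*Step 5. Recovering the drift from a piece.* Consider a high piece with its initial point fixed, and shift its time interval to $[0,2\delta]$. Each square integrable functional $f$ of the piece has the form $Ef+\int H'dx$. Define

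$$(Uf)(v)=H_v-E[\mathcal J_{v,v+\delta}'H_{v+\delta}\mid\mathcal F_v],\qquad 0\le v\le\delta,$$

where $\mathcal J_{v,v+\delta}$ is the Jacobian of the flow between these times. By (2.2), $U$ maps $L^2(P)$ into $L^2(dv\times P)$ with norm at most $C$.

If $f=f_0(x(2\delta))$ with $f_0$ smooth, then $H_v=\nabla P_{2\delta-v}f_0(x(v))$, and so $Uf=0$. By density, $U$ annihilates every square integrable function of the endpoint. Therefore

$$(UX_i(\omega))(v)=(\omega-\mathbf P_\delta\omega)(x(v))=D_i\omega(x(v)). \tag{3.9}$$

For a low piece, the map $f\mapsto H$ sends $X_i(\omega)$ to $D_i\omega(x(v))$.

Under $\tilde E$ the pieces are independent given their initial points. So the tensor product of these $j$ maps is bounded, and we apply it to $\Xi_r$. Keep only $v_i\in[\delta_i/2,\delta_i]$, and use the lower bound in (2.1). This yields

$$\Big(\prod_i\delta_i\Big)E\Psi(Y'(r))\le C\,\tilde E\,\Xi_r^2,\qquad Y_i'(r)=B^{k_i'}(c_0Rr_i)+(c_0\delta_i)^{1/2}\xi_i', \tag{3.10}$$

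with independent standard normal $\xi_i'$.

*Step 6. Comparison of the Gaussian laws.* Let $r\in\mathcal R(s)$ and $Y_i^0=B^{k_i'}(r_i)$. In both $Y(s)$ and $Y^0$, component $i$ has conditional covariance at least $c\delta_iI$ given the others. Hence a linear form with coefficients $e_i$ has variance at least $c\max_i|e_i|^2\delta_i$ in either vector. The covariance of $Y_i-Y_i^0$ is at most $C\delta_iI$. It follows that the covariance matrices of $Y$ and $Y^0$ are comparable, with constants not depending on $R$. We can therefore fix $R$ so that

$$2\,\mathrm{Cov}\,Y\le\mathrm{Cov}\,Y'\le C\,\mathrm{Cov}\,Y.$$

The means of $Y$ and $Y'$ differ only in the low slots, and there by at most $2$. In those slots the diagonal entries of $(\mathrm{Cov}\,Y')^{-1}$ are bounded. Thus the density of $Y(s)$ is at most $C$ times that of $Y'(r)$.

Average over $r\in\mathcal R(s)$ and integrate over $s$. A given $r$ belongs to $\mathcal R(s)$ for a set of $s$ of volume at most $C\prod\delta_i$. By (3.10), (3.8) and (3.7),

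$$\int E\Psi(Y(s))ds\le C\int E\Psi(Y'(r))dr\le C\varepsilon^{-\beta}\|\mathcal L_{\le j}(\tau')\|^2+C\varepsilon^{2J+3}.$$

Take square roots and sum the terms of Step 1. The spare powers of $\varepsilon$ absorb the logarithms. Q.E.D.

**Theorem 3.1.** *Assume* (A2.1). *For each $\tau<\infty$ there is $\tau'<\infty$ such that, for small $\Delta$, all $\nu$ and all starting points in the unit ball,*

$$\max_{0\le j\le J}\|M_j\|_\tau\le C\varepsilon^{-1}\big(\|\mathcal L(\tau')\|+\varepsilon^{J+1}\big). \tag{3.11}$$

**Proof.** We have $\|\mathcal L_{\le j}\|\le\|\mathcal L\|+\sum_{j<i\le J}\|\mathcal L_i\|+C\varepsilon^{J+1}$. So (3.4) and (3.5) give, for some $\tau'$,

$$\|M_j\|_\tau\le C\varepsilon^{-2\beta}\Big(\|\mathcal L(\tau')\|+\sum_{j<i\le J}\|M_i\|_{C_0\tau'}+\varepsilon^{J+1}\Big).$$

Take $\beta=1/(2J)$ and use downward induction from $j=J$. The horizon is enlarged finitely many times, and $\|\mathcal L(\tau')\|$ increases with $\tau'$ because $\mathcal L$ is a martingale. Finally, $M_0=E\mathcal L$. Q.E.D.

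## 4. A Comparison on Short Intervals

We now define a short controlled experiment in which the likelihood is artificially amplified. Fix an integer $m_0$, and put $\lambda=\varepsilon^{-1/J}$.

**Definition.** A *block* $\mathcal Z$ consists of initial data, generating $\mathcal F_0$, followed by a scaled path $(x,z)$ on $[0,m]$, where $m\le m_0$ is an integer. The law of the initial data does not depend on $b$. These data include $x(0)$, whose density is at most $Cp_1(0,\cdot)$. A predictable control is given, with $|\upsilon|\le\varepsilon$.

Let $E^0$ refer to the driftless law. Let $L_i$ be the stochastic exponential, over $[i-1,i]$, of

$$\int\omega'(x)(dx+dz)+\int\upsilon'dx.$$

This is the likelihood ratio for (1.1) and (1.3) on that interval. Write $[\cdot]_*$ for truncation to $[-1/4,1/4]$. Under $b$, the block is defined to have the density

$$\Lambda^b=\prod_{i=1}^m\Lambda_i,\qquad \Lambda_i=1+[\lambda(L_i-1)]_*-E^0\big([\lambda(L_i-1)]_*\mid\mathcal F_{i-1}\big). \tag{4.1}$$

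Each $\Lambda_i$ is a conditional probability density with values in $[1/2,3/2]$. All conditional $L^q$ norms of $\lambda(L_i-1)$ are $O(\varepsilon^{1/2})$. Hence, for every $q$,

$$E^0\big[|\Lambda_i-1-\lambda(L_i-1)|^q\mid\mathcal F_{i-1}\big]\le C_q\varepsilon^{qJ}. \tag{4.2}$$

We write $L^b$ for $L^\omega$ when $\omega=a^{-1}b$.

**Lemma 4.1.** *Assume* (A2.1). *There is $\tau'$ such that for small $\Delta$, every block, all starting points in the unit ball, and every finitely supported signed measure $\nu$ on $\mathcal B$ with total variation $|\nu|$,*

$$\Big\|\sum_b\nu(b)\Lambda^b\Big\|\le C\varepsilon^{-3}\Big(\Big\|\sum_b\nu(b)L^b(\tau')\Big\|+\varepsilon^{J+1}|\nu|\Big). \tag{4.3}$$

**Proof.** Let $|\nu|=1$. By (4.2), we may replace $\Lambda^b$ by $\prod_i(1+\lambda(L_i-1))$, with error $O(\varepsilon^J)$. Expand each $L_i$. The terms of total order above $J$, together with the remainders, have norm at most $C(\lambda\varepsilon)^{J+1}\le C\varepsilon^{J-1}$.

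A term of order $n\le J$ has a coefficient of at most $\lambda^n\le\varepsilon^{-1}$. It is an integral $I(f^{\otimes n})$ as in Lemma 3.1, with $f=(1,\omega)$. The matrices $\Gamma_l$ contain $\upsilon$ and the indicators of the unit intervals, and they do not depend on $b$. The components of $\sum\nu(b)f^{\otimes n}$ are those of $M_0,\dots,M_n$, evaluated at subsets of the arguments.

By (2.1), the density of $x(0)$ is at most a constant times that of $B^1(2C_0)$. So (3.3), with $\beta=1$, bounds the norm of the mixed integral by

$$C\varepsilon^{-1}\max_{j\le n}\|M_j\|_\tau+C\varepsilon^{J+1},\qquad \tau=C_0(m_0+2).$$

Now use Theorem 3.1. Q.E.D.

Let $\mathcal H$ be a separable Hilbert space. For a random $\theta$ in its unit ball and data $\mathcal D$, write

$$\mathrm{mse}(\mathcal D)=E|\theta-E(\theta\mid\mathcal D)|^2.$$

From now on $\Delta^{-1/2}$ is an integer.

**Theorem 4.1.** *Assume* (A2.1), *and let $\Delta$ be small. Let $(b,\theta)$ have any finitely supported law $\pi$, with $b\in\mathcal B$ and $|\theta|\le1$. Let $\mathcal Z$ be a block. Let $\mathcal Y$ be an uncontrolled path of unscaled length $\Delta^{-d-6}$, from any given initial state. Then*

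$$\mathrm{mse}(\mathcal Y)\le\mathrm{mse}(\mathcal Z)+C\varepsilon^{J-2}. \tag{4.4}$$

**Proof.** Put $g=E(\theta\mid\mathcal Z)$, $g_0=g-E^0g$ and $v=\|g_0\|^2\le1$. Since $\Lambda^b\ge2^{-m_0}$,

$$E^b|g-E^bg|^2\ge2^{-m_0}v\qquad\text{for every }b. \tag{4.5}$$

We construct from $\mathcal Y$ an estimator with nearly the same mean as $g$ and no larger average variance.

Fix $J$ starting points in the scaled unit ball, and write $L^b=L^b(\tau')$. Let $\Omega$ be the event $\{\int L^bd\pi\le2\}$. Its complement has driftless probability $O(\varepsilon^q)$ for every $q$. Define operators on $L^2(\pi)$ by

$$\mathsf Af=I_\Omega\int fL^b\,d\pi,\qquad \mathsf Bf=\int f\Lambda^b\,d\pi.$$

By Hölder's inequality, the factor $I_\Omega$ changes the norm by at most $C\varepsilon^{J+1}\|f\|_{L^2(\pi)}$. Thus (4.3) says that

$$\mathsf B^*\mathsf B\le C\varepsilon^{-6}\mathsf D,\qquad \mathsf D=\mathsf A^*\mathsf A+\varepsilon^{2J+2}I.$$

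This inequality extends coordinatewise to $\mathcal H$-valued functions. Define

$$F=\mathsf A\mathsf D^{-1}\mathsf B^*g_0.$$

It is a function of $J$ path pieces, measurable also in their starting points. We have $\|\mathsf D^{-1/2}\mathsf B^*g_0\|_{L^2(\pi)}\le C\varepsilon^{-3}\sqrt v$, and

$$\mathsf A^*F-\mathsf B^*g_0=-\varepsilon^{2J+2}\mathsf D^{-1}\mathsf B^*g_0.$$

Since $F$ vanishes off $\Omega$, it follows that

$$\int E^b|F|^2d\pi\le C\varepsilon^{-6}v,\qquad \int|E^bF-E^bg_0|^2d\pi\le C\varepsilon^{2J-4}. \tag{4.6}$$

These bounds are uniform in the starting points. They remain true, with a larger $C$, if the starting points are drawn independently from $\mu^b$ conditioned on the ball. This is because those conditional laws have uniformly bounded densities.

Let $N=\Delta^{-4}$. Cut $NJ\Delta^{-d}$ pieces of unscaled length $\tau'\Delta$ from $\mathcal Y$, starting at successive positive multiples of $1/\Delta$. By uniform ergodicity, their joint law is within $O(\varepsilon^J)$ in variation of that of independent stationary pieces. Keep the pieces which start within $\sqrt\Delta$ of the center $y$ of the scaling, modulo $Z^d$. Each is kept with probability at least $c\Delta^{d/2}$. Hence at least $NJ$ are kept, except with probability $O(\varepsilon^J)$.

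Form $N$ groups of $J$ pieces, and let $F_1,\dots,F_N$ be the values of $F$ on them. Let $G$ be the projection of $E^0g+N^{-1}\sum F_i$ onto the unit ball, with $G=0$ if too few pieces were kept. The projection does not increase the distance to $\theta$, and it bounds the loss on the exceptional events. By (4.6),

$$E|G-\theta|^2\le C\varepsilon^{-6}v/N+\int|E^bg-\theta|^2d\pi+C\varepsilon^{J-2}.$$

For small $\Delta$ the first term is at most $2^{-m_0}v$. By (4.5), the first two terms then add up to at most $E|g-\theta|^2=\mathrm{mse}(\mathcal Z)$. Q.E.D.

## 5. The Comparison Theorem

**Theorem 5.1.** *Assume* (A2.1) *and* (A2.2), *and let $\eta,p>0$. There is $T_0=T_0(d,K,\sigma,\eta,p)$ with the following property. Let $T\ge T_0$. Let $\psi$ be a statistic of any experiment of length $T$, with values in the unit ball of a separable Hilbert space $\mathcal H$. Then there is a statistic $G$ of the uncontrolled path on $[0,T^{1+\eta}]$, with values in the same ball, such that*

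$$E_x^b|G-\theta|^2\le E^{b,u}|\psi-\theta|^2+T^{-p} \tag{5.1}$$

*for all $b\in\mathcal B$, all initial states $x$, and all $\theta\in\mathcal H$ with $|\theta|\le1$.*

**Proof.** Put $\Delta=\lfloor T^{\eta/(2d+16)}\rfloor^{-2}$. Choose $J$, and then $m_0$, so that for large $T$

$$(T/\Delta)\,\varepsilon^{J-2}\le T^{-p-1},\qquad (T/\Delta)\,\lambda^{-m_0}\le T^{-p-1}. \tag{5.2}$$

Neither choice depends on $T$. Divide the experiment into windows of length $\Delta$, extending the last one if necessary.

*Splitting the experiment.* Toss an independent coin for each window, and call the window *informative* with probability $1/\lambda$. In an informative window, continue $(x,z)$ with the conditional density $\Lambda_i$ of (4.1). In any other window continue with the driftless law, using neither $b$ nor $u$.

After averaging over the coin, the conditional density is $1+(\Lambda_i-1)/\lambda$. By (4.2), this is within $C\varepsilon^J$ of the true density $L_i$ in $L^1$. Summing over the windows, the law of $(\zeta,x,z)$ in the new experiment is within $CT^{-p-1}$ of $P^{b,u}$ in variation.

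Reveal at the outset the coins, $\zeta$, and the grid cube of side $\sqrt\Delta$ which contains $x(0)$. The law of these data does not involve $b$. By (5.2), except with probability $CT^{-p-1}$, no run of informative windows is longer than $m_0$. Fix such a coin sequence, and cut the record before each uninformative window. Call the resulting parts $\mathcal Z_1,\dots,\mathcal Z_n$, where $n\le T/\Delta+2$.

Given the earlier data, each part is a block. Its initial data are the path in its uninformative window, and the scaling is centered at the start of that window. The position at the end of that window then has scaled density $p_1(0,\cdot)$. If the first part has no uninformative window, center the scaling in the revealed cube, and use (A2.2) and (2.1).

*Replacing the blocks.* Give the triple $(b,x,\theta)$ any finitely supported prior. Given the triple, run an uncontrolled path from $x$, independently of the experiment. Starting at time $1$, divide it into stretches $\mathcal Y_1,\mathcal Y_2,\dots$ of length $\Delta^{-d-6}$. Let $\mathcal D_k$ consist of the revealed data, the position of this path at time $1$, and

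$$\mathcal Z_1,\dots,\mathcal Z_k,\quad \mathcal Y_1,\dots,\mathcal Y_{n-k}.$$

Condition on the data common to $\mathcal D_k$ and $\mathcal D_{k-1}$. The posterior law of $(b,\theta)$ is finitely supported, $\mathcal Z_k$ is a block, and $\mathcal Y_{n-k+1}$ is an uncontrolled path from a known state. Theorem 4.1 gives

$$\mathrm{mse}(\mathcal D_{k-1})\le\mathrm{mse}(\mathcal D_k)+C\varepsilon^{J-2}.$$

Sum over $k$, and average over the coins. In $\mathcal D_0$ the revealed data are independent of the triple and of the uncontrolled path, so they can be dropped. The length of path used is at most $1+n\Delta^{-d-6}\le T^{1+\eta}$. Thus, for large $T$, there is a function $G$ of the path on $[1,T^{1+\eta}]$ for which (5.1) holds on average over the prior.

*Removing the prior.* On $[1,T^{1+\eta}]$, all the laws $P_x^b$ are absolutely continuous with respect to one driftless law. The statistics with values in the unit ball form a convex, weakly compact subset of the corresponding $\mathcal H$-valued $L^2$ space. On this set each risk $E_x^b|G-\theta|^2$ is convex and norm continuous, and hence weakly lower semicontinuous. The average excess risk is affine in the prior. The minimax theorem [20] then permits the minimum over $G$ to be exchanged with the supremum over finitely supported priors. This gives one $G$ for all triples. Q.E.D.

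Let $\mathcal B_0\subset\mathcal B$, and let $\theta(b)$ be any map from $\mathcal B_0$ into the unit ball of $\mathcal H$. Let $R_{\rm exp}(T)$ be the minimax mean square error for $\theta(b)$ over all experiments of length $T$ with a given initial law as in (A2.2). Let $R_{\rm obs}(T)$ be the same quantity with no control and no sensor.

**Corollary.** *Assume* (A2.1) *and* (A2.2). *For all $\eta,p>0$ and large $T$,*

$$R_{\rm obs}(T^{1+\eta})-T^{-p}\le R_{\rm exp}(T)\le R_{\rm obs}(T).$$

*In particular, $\liminf_{T\to\infty}[-\log R(T)/\log T]$ is the same for both. Also, any test based on an experiment of length $T$, with error probability $e(b)$, can be replaced by a passive test of length $T^{1+\eta}$ with error probability at most $4e(b)+4T^{-p}$.*

**Proof.** The inequalities follow from (5.1) and the admissibility of $u=0$. For a test, take $\psi,\theta\in\{0,1\}$ and compare $G$ with $1/2$. Q.E.D.

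## 6. Sensitivity Analysis and Optimization

Let $k(\cdot)$ be a known, bounded, periodic Borel cost rate.

**Sensitivities.** Let $h(x,\alpha)$ be known, bounded, periodic and Borel, with $\alpha$ real. Suppose that it is differentiable at $\alpha_0$ in the sup norm, and that $h(\cdot,\alpha_0)=0$. Let $\bar k(\alpha)$ be the ergodic cost under the drift $b+h(\cdot,\alpha)$.

**Theorem 6.1.** *Assume* (A2.1) *and the above conditions. For each $\eta>0$, the derivative $\bar k_\alpha(\alpha_0)$ can be estimated from one uncontrolled path of length $T$ with mean square error $O(T^{-1+\eta})$, uniformly in $b\in\mathcal B$.*

**Proof.** Write $\mu^\alpha,P_s^\alpha$ for the invariant law and semigroup, and put $\mu=\mu^{\alpha_0}$. As in [1], start from

$$(\mu^\alpha-\mu)k=\mu(P_\tau^\alpha-P_\tau^{\alpha_0})k+(\mu^\alpha-\mu)P_\tau^\alpha k.$$

For $|k|\le1$, the last term is at most $Ce^{-c\tau}\|\mu^\alpha-\mu\|_{\rm var}$. Taking $\tau$ fixed and large, and using Girsanov's theorem, gives $\|\mu^\alpha-\mu\|_{\rm var}=O(|\alpha-\alpha_0|)$. Divide the identity by $\alpha-\alpha_0$ and pass to the limit. Then the derivative exists, is uniformly bounded, and equals

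$$E_\mu[k(x(\tau))Z(\tau)]+O(e^{-c\tau}).$$

Run the experiment with $u=0$ and the sensor. Let $\tilde Z=\int h_\alpha'a^{-1}(dx-dz)$. The increments of $\tilde Z-Z$ have mean zero given $x(\cdot)$. With $\tau=\log^2T$, average

$$k(x(i\tau+\tau))\,[\tilde Z(i\tau+\tau)-\tilde Z(i\tau)]$$

over $1\le i\le T/\tau-1$. Each term has second moment $O(\tau)$. The biases, and the covariances of nonadjacent terms, are $O(\tau e^{-c\tau})$. So the mean square error is $O(\tau^2/T)$. Truncate the average to the range of the derivative, rescale it, and apply Theorem 5.1. Q.E.D.

**Parametric optimization.** Let $\psi$ be the final iterate of a stochastic approximation on a bounded parameter set, and let $\theta$ be the optimal parameter. If the procedure is an experiment in the sense of (A2.2), then Theorem 5.1 applies directly. The exponent of its mean square rate can be attained without changing the parameter of the observed system.

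**Optimal feedback.** Let the cost rate be $k(x)+\frac12u'a^{-1}(x)u$. Let $\mathcal A^b$ be the uncontrolled generator, and let $\phi>0$ be the principal eigenfunction, with $\mathcal A^b\phi-k\phi=-\gamma_b\phi$. Put $V=-\log\phi$ and $v_b=-a\nabla V$. Harnack's inequality and the $W^{2,q}$ estimates bound $v_b$ uniformly over $\mathcal B$. Let $K_2$ be any such bound. For a feedback $v$ with $|v|\le K_2$, let $e_b(v)$ be its ergodic cost minus the optimal one.

**Theorem 6.2.** *Assume* (A2.1) *and* (A2.2), *and let $\eta,p>0$ and $T\ge T_0$. Suppose that an experiment of length $T$ produces a feedback $\hat v$ with $|\hat v|\le K_2$. Then an uncontrolled path of length $T^{1+\eta}$ produces a feedback $\tilde v$ with $|\tilde v|\le K_2$ such that*

$$E_x^b\,e_b(\tilde v)\le C\big(E^{b,u}e_b(\hat v)+T^{-p}\big)\qquad\text{for all }b\in\mathcal B\text{ and all }x.$$

*Here $C$ depends only on $d,K,K_2,\sigma$.*

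**Proof.** A direct calculation gives

$$\mathcal A^{b+v}V+k+\tfrac12v'a^{-1}v-\gamma_b=\tfrac12(v-v_b)'a^{-1}(v-v_b).$$

Integrate against $\mu^{b+v}$, which lies between positive constants. This shows that $v_b$ is optimal, and that $e_b(v)$ is comparable to $\int|v-v_b|^2dx$. Apply Theorem 5.1 in $\mathcal H=L^2$, with $\psi=\hat v/K_2$ and $\theta=v_b/K_2$. Then project $K_2G$ pointwise onto the ball of radius $K_2$. Q.E.D.

## 7. A Degenerate System

Kushner and Yang found that their method also performs well on degenerate systems. For Theorem 5.1, however, nondegeneracy cannot simply be omitted. A noise-free coordinate can act as a clock, and a drift which depends on time can make the analog of (3.9) vanish at all fine scales. Consider

$$d\vartheta=dt,\qquad dy=[b(\vartheta,y)+u]\,dt+dw,\qquad \vartheta\in R/Z,\quad y\in R^n/Z^n, \tag{7.1}$$

with a uniformly distributed initial state.

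**Theorem 7.1.** *Along a sequence $T\to\infty$, there are finite sets $\mathcal B_T$ of drifts for* (7.1), *bounded by one, with the following properties.*

(a) *An experiment of length $T$, with $|u|\le1$ and no sensor, tests $b=0$ against $b\in\mathcal B_T$ with error probabilities tending uniformly to zero.*

(b) *For any tests based on an uncontrolled path of length $T^{n/21}$, the error at $b=0$ plus the largest error on $\mathcal B_T$ is at least $1-o(1)$.*

**Proof.** Let $1/\ell$ be an integer and put $T=\ell^{-7}$. Fix a small nonzero $\chi\in C_c^\infty((0,1)^n)$ whose moments up to order $n+2$ vanish. Divide the $y$-torus into cubes of side $\ell$, with corners $y_i$. For signs $\xi_i$, put

$$f(y)=\ell\sum_i\xi_i\,\chi((y-y_i)/\ell),\qquad h_\vartheta=1+P_{1-\vartheta}f,\qquad b=\nabla_y\log h_\vartheta,$$

where $0\le\vartheta<1$ and $P$ is now the heat semigroup. Let $\mathcal B_T$ be the set of these drifts. By Taylor's formula, the integral of $f$ against a function with bounded derivatives of all orders is $O(\ell^{n+4})$. In particular $h_0=1+O(\ell^{n+4})$.

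(b) By Itô's formula, the uncontrolled likelihood ratio over a stretch within one period is the final value of $h$ divided by its initial value. Let $y^{(1)},y^{(2)},\dots$ be the positions at the ends of the periods. Over the time $T^{n/21}=\ell^{-n/3}$, the likelihood ratio is

$$(1+o(1))\prod_j\big(1+f(y^{(j)})\big),$$

uniformly. Under $b=0$, two of these positions share a cube with probability $O(\ell^{n/3})$. If no two do, the average of the product over independent fair signs is exactly one. So the mixture of the alternatives is within $o(1)$ of the null law in variation.

(a) Let $\vartheta_*=1-c_1\ell^2$, with $c_1$ small. Apply the first unit vector $u=e_1$ when $\vartheta\ge\vartheta_*$, and $u=0$ otherwise. Condition on the state at the start of a period, and write the density of $y$ as $h_\vartheta r_\vartheta$. Up to $\vartheta_*$, the function $r$ is the heat kernel divided by the initial value of $h$. After that,

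$$\partial_\vartheta r=\tfrac12\nabla^2r-\partial_1r-b_1r.$$

Hence $c\le r\le C$ on $[\vartheta_*,1]$. Since $Eb_1=\int r_\vartheta\,\partial_1h_\vartheta\,dy$, Duhamel's formula gives

$$Eb_1=O(\ell^{n+4})-\int_{\vartheta_*}^\vartheta\!\int\partial_1h_s(y+(\vartheta-s)e_1)\,\partial_1h_s(y)\,\frac{r_s(y)}{h_s(y)}\,dy\,ds.$$

Both derivatives equal $\partial_1f(y)+O(\sqrt{c_1})$, and $\int(\partial_1f)^2=\int(\partial_1\chi)^2>0$. For small $c_1$, the inner integral is therefore bounded below by a positive constant, whatever the signs.

It follows that $\int_{\vartheta_*}^1(dy_1-dt)$ has conditional mean at most $-c\ell^4$ under each alternative, and zero under $b=0$. Its conditional second moment is $O(\ell^2)$. Average it over the complete periods, and compare the average with $-c\ell^4/2$. By Chebyshev's inequality for martingale sums, the error probabilities are $O(\ell^2/(T\ell^8))=O(\ell)$. Q.E.D.

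Thus the conclusion of Theorem 5.1 fails for (7.1) when $n\ge22$, and no fixed power of $T$ restores it in all dimensions.

**Remark.** Theorem 5.1 concerns the information in the data. Its proof gives no practical algorithm and no useful bound on the growth of $T_0$ with $d$. It covers squared Hilbert space losses, and makes no assertion for general losses. We do not know whether the factor $T^\eta$ can be replaced by a constant.
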